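# ON THE UNIQUENESS RADIUS FOR TOTAL VARIATION DENOISING OF MANIFOLD-VALUED SIGNALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study total variation denoising of one-dimensional signals, with a data term of exponent $q\ge2$, on complete Riemannian manifolds with sectional curvature at most $1$ and injectivity radius at least $\pi/2$. The functional is in general not convex. We prove that if the data lie in an open ball of explicit radius, then there is exactly one stationary point with values in this ball, and it is the unique global minimizer. The radius depends only on $q$, and not on the signal length or the regularization parameter. On the sphere $S^2$, the largest radius which guarantees a unique minimizer equals $\pi/4$ for $q\ge1+\pi/2$ and is strictly smaller for $2\le q<1+\pi/2$. For $q=2$ it lies between $44.64^\circ$ and $44.91^\circ$. For $q=2$ and data in a ball of radius at most $44.64^\circ$, we also prove uniqueness and Lipschitz stability for the continuous problem.

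*Key words and phrases.* Riemannian manifolds, total variation, stationary point, uniqueness, positive curvature.

*AMS Subject Classifications:* 49J52, 53C20, 94A12.

## 1. Introduction

Let $p_1,\dots,p_n$ be noisy samples of a signal with values in a Riemannian manifold $M$ with distance $d$. A standard way to denoise them is to minimize

$$F(u)=\sum_{i=1}^n m_i\,d(u_i,p_i)^q+\lambda\sum_{i=1}^{n-1}d(u_i,u_{i+1}),\qquad u\in M^n, \tag{1.1}$$

where $m_i>0$ and $\lambda>0$; see [6, 12]. We assume $q\ge2$ throughout.

Grohs and Hosseini [6] test their ε-subgradient algorithm on (1.1), with $q=2$ and $m_i=1$, for two targets. For positive definite matrices they prove that $F$ is convex. For the sphere $S^2$ convexity fails, and their convergence theorem says only that accumulation points are stationary. This second experiment raises a question. *How concentrated must the data be in order that a stationary point in the same ball is the global minimizer, whatever $n$ and $\lambda$ are?*

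It is not clear that any positive radius suffices. The total variation is nonconvex on every spherical cap, and $\lambda$ is arbitrary. Indeed, if the chain $1,\dots,n$ is replaced by a graph with branching vertices, no radius need work (Remark 4.5). On the other hand, the minimization of $F$ over constant signals is the center of mass problem, which is uniquely solvable for data in an open hemisphere. We show that the answer for signals is about half the radius of a hemisphere.

**Contributions.** Define $\kappa$, $\delta$ and $R_q\in(0,\pi/4]$ by

$$\kappa=\min\Big\{1,\frac{2(q-1)}{\pi}\Big\},\qquad \delta=1-\kappa,\qquad \tan^2R_q=\frac{\kappa+\sqrt{3-2\kappa}}{2}. \tag{1.2}$$

Our first result, Theorem 3.8, concerns complete manifolds with curvature at most $1$ and injectivity radius at least $\pi/2$. If the data lie in an open ball of radius $R_q$, then $F$ has exactly one stationary point with values in that ball, and this point is the unique global minimizer. In Section 3.3 we deduce that approximately stationary sequences in a smaller ball converge to the minimizer. For $q=2$ and data in a smaller ball, we also obtain quadratic growth and the well-posedness of the continuous problem, with constants independent of $n$ and $\lambda$.

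Our second result, Theorem 4.4, shows how little room is left. Let $R_q^*$ be the largest radius of an open cap in $S^2$ which guarantees a unique global minimizer. Then

$$1-\frac{\delta^2}{4}\ \le\ \tan^2R_q\ \le\ \tan^2R_q^*\ \le\ 1-\frac{\delta^2}{20}. \tag{1.3}$$

Thus $R_q^*=\pi/4$ if and only if $q\ge1+\pi/2$. For $2\le q<1+\pi/2$ we determine the order of the deficit $\pi/4-R_q^*$, but not its exact value.

**Previous Work.** On Hadamard manifolds, convexity gives uniqueness and globally convergent algorithms [6, 12]. Grohs and Sprecher [7] analyse an iteratively reweighted method, whose subproblems are quadratic in the distances, on Hadamard manifolds and on half-spheres. Cabezas-Rivas, Moll and Pallardó-Julià [3] study existence, uniqueness and regularity for the continuous model under restrictions on the curvature and on the range of the data. The convexity of the total variation established there requires nonpositive curvature. Giacomelli, Łasica and Moll [5] show that the total variation of curves is in general not even geodesically semiconvex in $L^2$. We are not aware of an earlier uniqueness theorem for (1.1) in positive curvature with a radius independent of $n$ and $\lambda$.

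Our proofs borrow several ideas. Uniqueness of the center of mass goes back to Karcher [9] and Kendall [10]. The strategy of showing that every critical point is a local minimum is used for that problem in [1, 2], and reflection into a ball is used in [1]. The cosine of the distance to a point serves as a weight in the uniqueness theorem of Jäger and Kaul for harmonic maps [8]. Unlike the Dirichlet energy, length controls no tangential variations. The new step is an inequality which makes up for this loss at the corners of the signal (Lemma 3.5).

## 2. Preliminaries

All manifolds are complete and connected. We give $M^n$ the product metric and denote its distance by $d_*$. Since $F$ is continuous and coercive, it has a global minimizer.

**Definition 2.1** (Stationary Point). A point $u$ is *stationary* for a locally Lipschitz function $\Phi$ if $0$ belongs to the Clarke subdifferential $\partial\Phi(u)$. Equivalently, the Clarke derivative satisfies $\Phi^\circ(u;V)\ge0$ for all $V$; see [6, Section 2].

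In Sections 2 and 3 we assume:

**(A)** $M$ has sectional curvature at most $1$ and injectivity radius at least $\pi/2$.

Unit spheres and their projective quotients satisfy (A). We fix $o\in M$ and $0<R<\pi/4$, write $B(o,R)$ for the open ball, and put

$$B=\mathrm{cl}\,B(o,R),\qquad h=\cos d(o,\cdot),\qquad g=\frac{\operatorname{grad}h}{h}.$$

We use the following standard facts; see [4]. Any two points of $B$ are joined by a unique minimizing geodesic, and it lies in $B$. The function $d^2$ is smooth near $B\times B$. If $\rho=d(\cdot,p)\in(0,\pi/2)$, then

$$\operatorname{Hess}\rho\,(V,V)\ge\cot\rho\,\big(\|V\|^2-\langle\operatorname{grad}\rho,V\rangle^2\big). \tag{2.1}$$

Hence, on $B$,

$$\operatorname{Hess}h(V,V)\le-h\|V\|^2,\qquad \|g\|^2=h^{-2}-1<1. \tag{2.2}$$

Let $x,p\in B$ with $p=\exp_x(\rho e)$, $\rho=d(x,p)$ and $\|e\|=1$. Integrating $h''+h\le0$ along the geodesic gives

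$$h(p)\le h(x)\big(\cos\rho+\langle g(x),e\rangle\sin\rho\big). \tag{2.3}$$

The first lemma confines the global minimizers.

**Lemma 2.2.** *Define $P:M\to B$ as follows: $P(x)=x$ on $B$, $P(\exp_o(r\xi))=\exp_o((2R-r)\xi)$ for $\|\xi\|=1$ and $R\le r\le2R$, and $P(x)=o$ elsewhere. Then $P$ is $1$-Lipschitz, and*
$$d(p,P(x))<d(p,x)\qquad\text{for }p\in B(o,R),\ x\notin B.$$
*If the data lie in $B$, every global minimizer of $F$ lies in $B^n$. On $S^2$ these statements hold for all $R<\pi/2$.*

*Proof.* In polar coordinates the metric is $dr^2+\gamma_r$, and $\gamma_{2R-r}\le\gamma_r$ for $R\le r<2R$. Under (A) this follows from (2.1), and on $S^2$ from $\sin(2R-r)\le\sin r$. So $P$ does not increase lengths.

Along a minimizing geodesic from $p$ to $x$, the function $h$ is concave until the geodesic first meets $\partial B$. The geodesic therefore crosses $\partial B$ transversally. Its image under $P$ has a corner there and is not minimizing, which gives the strict inequality. For the assertion on minimizers, apply the map $P$ associated with each radius slightly larger than $R$ to all components of $u$. □

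It is convenient to allow general data terms. For functions $\phi_i$ of class $C^2$ near $B$, let

$$\Phi(u)=\sum_{i=1}^n\phi_i(u_i)+\sum_{i=1}^{n-1}d(u_i,u_{i+1}). \tag{2.4}$$

Given $u\in B^n$, put $Z=\{i:u_i=u_{i+1}\}$, and let $\Phi_0$ be $\Phi$ without the distance terms indexed by $Z$. Then $\Phi_0$ is $C^2$ near $u$. In normal coordinates,
$$d(\exp_xV,\exp_xW)=\|V-W\|\big(1+O(\|V\|^2+\|W\|^2)\big).$$
Consequently

$$\Phi(\exp_uV)=\Phi(u)+\Phi'(u;V)+\tfrac12\operatorname{Hess}\Phi_0(V,V)+o(\|V\|^2), \tag{2.5}$$

where the directional derivative is

$$\Phi'(u;V)=\langle\operatorname{grad}\Phi_0(u),V\rangle+\sum_{i\in Z}\|V_{i+1}-V_i\|. \tag{2.6}$$

For $x\in B$ and $V,z\in T_xM$, define

$$\Theta(V,z)=\langle g(x),z\rangle\big(\|V\|^2-\langle V,z\rangle^2\big).$$

The next lemma is a form of Jacobi's classical argument for the index form. It moves the effect of the curvature to the endpoints of an edge.

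**Lemma 2.3.** *Let $x\neq y$ be points of $B$, and let $z_x,z_y$ be the unit tangents at the ends of the geodesic from $x$ to $y$. Then*
$$\frac{d^2}{dt^2}\Big|_{t=0}d(\exp_xtV,\exp_ytW)\ \ge\ \Theta(W,z_y)-\Theta(V,z_x).$$

*Proof.* Parametrize the geodesic $\sigma$ by arc length, and let $J$ be the normal part of the Jacobi field with end values $V,W$. By the second variation formula, the left side is at least $\int(\|J'\|^2-\|J\|^2)$. By (2.2), the function $\omega=\langle g,\sigma'\rangle$ satisfies $\omega'\le-1-\omega^2$. Therefore
$$(\omega\|J\|^2)'\le-\|J\|^2-\omega^2\|J\|^2+2\omega\langle J,J'\rangle\le\|J'\|^2-\|J\|^2.$$
Integration finishes the proof. □

**Lemma 2.4.** *There is $\Lambda>0$ such that $\Phi+\Lambda\,d_*(\cdot,a)^2$ is strictly convex on $B^n$ for every $a\in B^n$. A point $u\in B(o,R)^n$ is stationary if and only if $\Phi'(u;V)\ge0$ for all $V$.*

*Proof.* Consider a geodesic in $B^n$ with velocity $V$. Where $d(u_i,u_{i+1})$ is positive, its second derivative is at least $-\|V_i\|^2-\|V_{i+1}\|^2$, by Lemma 2.3. Where it vanishes, it is supported from below by the zero function. Hence $\Phi$ is semiconvex along geodesics, with a uniform constant. By (2.1), $d_*(\cdot,a)^2$ is strongly convex on $B^n$, uniformly in $a$. This proves the first claim.

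For a convex locally Lipschitz function $G$, the quotient $(G(\exp_vtW)-G(v))/t$ is nondecreasing in $t$ and continuous in $(v,W)$. Thus $G^\circ=G'$. Subtracting a smooth function preserves this identity, so $\Phi^\circ=\Phi'$. □

## 3. Admissible Data Terms

A minimizer of $F$ typically has plateaus, on which many data terms act at a single point. We therefore need a condition on data terms which is preserved under sums. From now on, $R<R_q$.

**Definition 3.1** (Admissible Function). Let $\phi$ be $C^2$ near $x\in B$, and put $w=-\operatorname{grad}\phi(x)$. We call $\phi$ *admissible at $x$* if there are numbers $c\ge0$ and $\mu\ge\sqrt{c^2+\|w\|^2}$ such that

$$\mu\cos R\le h(x)\big(c+\langle g(x),w\rangle\big), \tag{3.1}$$

$$\operatorname{Hess}\phi(V,V)\ge c\|V\|^2+\kappa\frac{\langle w,V\rangle^2}{\mu+c}\qquad\text{for all }V\in T_xM. \tag{3.2}$$

The quotient is read as $0$ if $\mu=0$. We call $\phi$ *strictly admissible at $x$* if, in addition, $c>0$ and (3.1) is strict. If no point is mentioned, the condition is required at every $x\in B$.

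### 3.1. Basic Properties

**Lemma 3.2.** *Positive linear combinations of functions admissible at $x$ are admissible at $x$, and strictly so if one summand is. Strict admissibility is an open condition on the triple $(x,\operatorname{grad}\phi(x),\operatorname{Hess}\phi(x))$, $x\in B$.*

*Proof.* The conditions are positively homogeneous. For a sum, add the numbers $c_j$ and the numbers $\mu_j$, and use the triangle inequality together with
$$\sum_j\frac{\langle w_j,V\rangle^2}{\mu_j+c_j}\ge\frac{\langle\sum_jw_j,V\rangle^2}{\sum_j(\mu_j+c_j)}.$$
In the strict case, replace $(c,\mu)$ by $(c-\eta,\mu+\eta)$ with $\eta>0$ small. All the inequalities become strict for $\|V\|=1$, so they persist for nearby triples. □

**Lemma 3.3.** *Let $p\in B(o,R)$.*

*(i) The function $d(\cdot,p)^q$ is admissible. It is strictly admissible at every $x\ne p$, and also at $p$ if $q=2$.*

*(ii) The function $\chi_p=-2\log\cos(d(\cdot,p)/2)$ is strictly admissible.*

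*Proof.* Write either function as $\psi(d(\cdot,p))$. At $x=p$ the gradient vanishes and the Hessian is a multiple of the metric. We take $c=\mu=\psi''(0)$.

For $x\ne p$, write $p=\exp_x(\rho e)$ as in (2.3). Then $w=\psi'(\rho)e$, and we take
$$c=\psi'(\rho)\cot\rho>0,\qquad \mu=\psi'(\rho)/\sin\rho.$$
We have $\mu^2=c^2+\|w\|^2$. Inequality (3.1) holds strictly, by (2.3) and $h(p)>\cos R$. By (2.1), inequality (3.2) follows from

$$\frac{\psi''(\rho)}{\psi'(\rho)}\ge\cot\rho+\kappa\tan\frac\rho2,\qquad0<\rho<\frac\pi2. \tag{3.3}$$

In case (ii), the left side is $1/\sin\rho=\cot\rho+\tan(\rho/2)$, so (3.3) holds.

In case (i), the left side is $(q-1)/\rho$. Since $1/\rho\ge\frac2\pi\tan(\rho/2)$, it suffices to treat $q=2$. With $\xi=\tan(\rho/2)$ and $a=4/\pi-1$, inequality (3.3) then reads
$$D(\xi):=\frac{\xi}{1+a\xi^2}-\arctan\xi\ge0.$$
We have $D(0)=D(1)=0$. The derivative $D'(\xi)$ has the sign of $1-3a-(a+a^2)\xi^2$, which is first positive and then negative. Hence $D\ge0$ on $[0,1]$. □

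The constant $R_q$ comes from the following scalar inequality.

**Lemma 3.4.** *For $c>0$, $\mu\ge\sqrt{1+c^2}$ and $s>0$,*
$$E(s):=1+c^2-cs+s^2+\frac{\kappa c}{\mu+c}\ \ge\ \frac{\min\{1,s/\mu\}^2}{\cos^2R_q}.$$

*Proof.* First let $s=\mu$. The total derivative of $E(\mu)$ with respect to $\mu$ is
$$2\mu-c-\frac{\kappa c}{(\mu+c)^2}\ge\mu-\frac1{4\mu}>0,$$
so we may assume $\mu^2=1+c^2$. Put $\xi=\mu-c=1/(\mu+c)$. Then
$$E(\mu)=1+\frac\kappa2+\frac1{4\xi^2}+\frac{(3-2\kappa)\xi^2}{4}\ge1+\frac{\kappa+\sqrt{3-2\kappa}}2=\frac1{\cos^2R_q}.$$

For $s\ge\mu$ the function $E$ is increasing, so the claim follows.

Now let $s<\mu$. If $c\mu\le2(1+c^2)$, then $E(s)/s^2$ is a nondecreasing function of $1/s$ on $[1/\mu,\infty)$. Hence $E(s)\ge(s/\mu)^2E(\mu)$. Otherwise $\mu>4$, and $E(s)\ge\frac34s^2\ge12(s/\mu)^2$. This suffices because $\cos^{-2}R_q\le2$. □

We can now prove the main estimate. In it, $z_-$ and $z_+$ are the incoming and outgoing directions of the signal, and the value $0$ corresponds to an end of the signal.

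**Lemma 3.5** (Corner Inequality). *Let $\phi$ be strictly admissible at $x$. Let each of $z_-,z_+\in T_xM$ be a unit vector or zero, and suppose that*
$$\operatorname{grad}\phi(x)+z_--z_+=0.$$
*Then, for every $V\ne0$,*
$$\operatorname{Hess}\phi(V,V)+\Theta(V,z_-)-\Theta(V,z_+)>0. \tag{3.4}$$

*Proof.* We have $w=z_--z_+$. If $w=0$, the claim follows from $c>0$. If exactly one of $z_\pm$ vanishes, then $\|w\|=1$, and the left side of (3.4) is at least
$$c\langle V,w\rangle^2+(c+\langle g,w\rangle)\big(\|V\|^2-\langle V,w\rangle^2\big).$$
This is positive by (3.1).

In the remaining case, write
$$z_\pm=\cos\alpha\,\tau\mp\sin\alpha\,e,\qquad w=2\sin\alpha\,e,$$
with $0<\alpha\le\pi/2$ and $\tau,e$ orthonormal. (If $\alpha=\pi/2$, all terms containing $\tau$ drop out.) Put
$$X=\langle V,\tau\rangle,\quad Y=\langle V,e\rangle,\quad g_\tau=\langle g,\tau\rangle,\quad g_e=\langle g,e\rangle.$$
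Expanding the definition of $\Theta$ gives
$$\frac{\Theta(V,z_-)-\Theta(V,z_+)}{\|w\|}=g_e\|V\|^2-\sin^2\alpha\;g_eY^2-\cos^2\alpha\,(g_eX^2+2g_\tau XY).$$

Divide $c$ and $\mu$ by $\|w\|$, keeping their names. Put $s=c+g_e$ and $k=\kappa/(\mu+c)$. Then $\mu\ge\sqrt{1+c^2}$ and $hs>\mu\cos R>0$. By (3.2), the left side of (3.4) is at least $\|w\|(\sin^2\alpha\,Q_1+\cos^2\alpha\,Q_2)$, where
$$Q_1=s(\|V\|^2-Y^2)+(c+k)Y^2,$$
$$Q_2=s(\|V\|^2-X^2-Y^2)+cX^2-2g_\tau XY+(s+k)Y^2.$$

Clearly $Q_1>0$. For $Q_2>0$ it suffices that $c(s+k)>g_\tau^2$. By (2.2), $g_\tau^2\le h^{-2}-1-(s-c)^2$, so
$$c(s+k)-g_\tau^2\ge E(s)-h^{-2}.$$
From $h\ge\cos R$, $hs>\mu\cos R$, $R<R_q$ and Lemma 3.4 we get
$$h^{-2}\le\frac{\min\{1,s/\mu\}^2}{\cos^2R}<E(s).$$
This completes the proof. □

### 3.2. Stationary Points

**Proposition 3.6.** *If all $\phi_i$ are strictly admissible, then every stationary point $u\in B(o,R)^n$ of $\Phi$ is a strict local minimizer.*

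*Proof.* Otherwise there are $t_k\downarrow0$ and unit vectors $V^k\to V$ with $\Phi(\exp_ut_kV^k)\le\Phi(u)$. Since $\Phi'(u;\cdot)\ge0$, the expansion (2.5) yields

$$\Phi'(u;V)=0,\qquad\operatorname{Hess}\Phi_0(V,V)\le0. \tag{3.5}$$

Divide $\{1,\dots,n\}$ into maximal intervals $A$ on which both $u_i$ and $V_i$ are constant. Call the common values $u_A$ and $V_A$. The function $\phi_A=\sum_{i\in A}\phi_i$ is strictly admissible by Lemma 3.2.

To each edge $(i,i+1)$ between two such intervals we attach a unit vector at both ends. If $i\notin Z$, these are the tangents of the geodesic from $u_i$ to $u_{i+1}$. If $i\in Z$, both are
$$z=\frac{V_{i+1}-V_i}{\|V_{i+1}-V_i\|}.$$
In the latter case $V_i$ and $V_{i+1}$ have the same component orthogonal to $z$, so

$$\Theta(V_{i+1},z)-\Theta(V_i,z)=0. \tag{3.6}$$

Each interval $A$ thus receives an incoming vector $z_-^A$ and an outgoing vector $z_+^A$. At the two ends of the signal we set the missing vector equal to zero.

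By (3.5), $V$ minimizes the function (2.6). This function is differentiable at $V$ with respect to adding a common vector to all $V_i$ with $i\in A$. Hence
$$\operatorname{grad}\phi_A(u_A)+z_-^A-z_+^A=0.$$
Lemma 2.3 and (3.6) give
$$\operatorname{Hess}\Phi_0(V,V)\ge\sum_A\Big(\operatorname{Hess}\phi_A(V_A,V_A)+\Theta(V_A,z_-^A)-\Theta(V_A,z_+^A)\Big).$$
Since $V\ne0$, the sum is positive by Lemma 3.5. This contradicts (3.5). □

A mountain pass argument turns this local statement into a global one.

**Proposition 3.7.** *If all $\phi_i$ are admissible, then every stationary point $u\in B(o,R)^n$ minimizes $\Phi$ on $B^n$.*

*Proof.* We may replace $\phi_i$ by $\phi_i+\eta\chi_{u_i}$, which keeps $u$ stationary, and let $\eta\downarrow0$ at the end. So we assume that all $\phi_i$ are strictly admissible.

By Lemma 2.4 and compactness,
$$\Pi(a)=\operatorname*{argmin}_{v\in B^n}\big(\Phi(v)+\Lambda\,d_*(v,a)^2\big)$$
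defines a continuous map of $B^n$ into itself. It satisfies $\Phi(\Pi(a))<\Phi(a)$ unless $\Pi(a)=a$. The point $u$ and all minimizers of $\Phi$ on $B^n$ are fixed points. It suffices to prove that there is only one fixed point.

We first show that a fixed point $a$ has no component on $\partial B$. Suppose that it has. Put $V_i=\operatorname{grad}h(a_i)$ if $a_i\in\partial B$, and $V_i=0$ otherwise. Then $\exp_atV\in B^n$ for small $t\geq0$. At a boundary component, the strict form of (3.1) gives
$$\langle\operatorname{grad}\phi_i(a_i),V_i\rangle<(c-\mu)\cos R\le0.$$
The geodesic from such a component to a distinct neighbour stays in $B$, so its initial tangent $z$ satisfies $\langle z,V_i\rangle\ge0$. The corresponding contribution $-\langle z,V_i\rangle$ to $\Phi'(a;V)$ is nonpositive. Edges of length zero contribute nothing. Thus $\Phi'(a;V)<0$, which is impossible at a fixed point.

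Every fixed point is therefore interior and stationary. By Proposition 3.6 it is a strict local minimizer.

Suppose that $a\ne b$ are fixed points. Let $\ell$ be the infimum of the numbers $\ell'$ for which $a$ and $b$ lie in the same connected component $C_{\ell'}$ of $\{v\in B^n:\Phi(v)\le\ell'\}$. The nested intersection $C=\bigcap_{\ell'>\ell}C_{\ell'}$ is compact and connected, it contains $a$ and $b$, and $\Phi\le\ell$ on $C$.

A fixed point in $C$ with value $\ell$ would be isolated in $C$, so there is none. Hence $\max_{\Pi(C)}\Phi<\ell$. But $\Pi(C)$ is connected and contains $a$ and $b$, contrary to the definition of $\ell$. □

**Theorem 3.8.** *Let $M$ satisfy (A), let $q\ge2$, and let $p_1,\dots,p_n\in B(o,R_q)$. For all positive weights $m_i$ and all $\lambda>0$, the functional $F$ has exactly one stationary point in $B(o,R_q)^n$. This point is the unique global minimizer of $F$ on $M^n$.*

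*Proof.* By Lemma 2.2, all global minimizers lie in $B(o,R_q)^n$, and they are stationary. It remains to exclude two distinct stationary points $u,v$ in this set.

Choose $R<R_q$ such that $B(o,R)$ contains all $p_i$, $u_i$ and $v_i$. By Lemma 3.3, $F/\lambda$ has the form (2.4) with admissible $\phi_i$. So both $u$ and $v$ minimize $F$ on $B^n$.

Pick $j$ with $u_j\ne v_j$. After exchanging $u$ and $v$ if necessary, we have $v_j\ne p_j$. Let $\zeta\ge0$ be a smooth function with $\zeta(v_j)>0$ whose compact support contains neither $u_j$ nor $p_j$. On the part of this support in $B$, the function $\phi_j$ is strictly admissible. By Lemma 3.2, $\phi_j-\eta\zeta$ is admissible for small $\eta>0$.

The point $u$ is stationary for the modified functional, so it minimizes that functional on $B^n$. But the modified value at $v$ is smaller, a contradiction. □

### 3.3. Convergence and Stability

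Let $\partial_\varepsilon F$ denote the ε-subdifferential of [6, Definition 3.1].

**Corollary 3.9.** *Let $M$ satisfy (A), let $R<R_q$, and let the data lie in $B$. Suppose that $u^k\in B^n$ and $w_k\in\partial_{\varepsilon_k}F(u^k)$, where $\varepsilon_k\to0$ and $\|w_k\|\to0$. Then the whole sequence $u^k$ converges to the global minimizer of $F$.*

*Proof.* For small $\varepsilon$, the map $\partial_\varepsilon F$ is upper semicontinuous, and the sets $\partial_\varepsilon F(u)$ decrease to $\partial F(u)$ as $\varepsilon\downarrow0$ [6, Lemma 3.8 and Remark 3.6]. So every accumulation point is stationary. Now apply Theorem 3.8 and the compactness of $B^n$. □

The condition $u^k\in B^n$ can be enforced in a descent method by applying $P$ to all components after each step. By Lemma 2.2, this never increases $F$.

Since the radius does not depend on $n$, we can pass to the continuous problem [6, (4.1)]. For measurable $u:[0,1]\to M$, let $\mathrm{TV}(u)$ be the infimum of the pointwise variation, with respect to $d$, over all maps equal to $u$ almost everywhere. Let $d_2$ be the $L^2$ distance, and put
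$$\mathcal F_f(u)=d_2(f,u)^2+\lambda\,\mathrm{TV}(u).$$

**Theorem 3.10.** *Let $M$ satisfy (A), let $q=2$ and $0<r<R_2$, and put $K=\mathrm{cl}\,B(o,r)$. There are $\eta,L>0$, depending only on $M$, $o$ and $r$, such that the following holds for every $\lambda>0$.*

*(i) For data in $K$, the minimizer $u$ of $F$ satisfies*
$$F(v)\ge F(u)+\eta\sum_im_i\,d(u_i,v_i)^2\qquad\text{for all }v\in K^n.$$

*(ii) For every measurable $f:[0,1]\to K$, the functional $\mathcal F_f$ has a minimizer $u_f$, unique up to null sets. For any two such data $f,\tilde f$,*
$$d_2(u_f,u_{\tilde f})\le L\,d_2(f,\tilde f).$$

*Proof.* (i) Fix $R\in(r,R_2)$. By Lemmas 3.2 and 3.3 and compactness, there is $\eta>0$ such that $d(\cdot,p)^2-\eta\,d(\cdot,a)^2$ is admissible for all $p,a\in K$. By Lemma 2.2, $u\in K^n$. The point $u$ is stationary for $F-\eta\sum_im_i\,d(\cdot,u_i)^2$, and Proposition 3.7 gives the claim.

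(ii) Choose $K$-valued step functions $f_k\to f$ in $L^2$, on uniform partitions whose mesh tends to zero. Let $u^k$ be the step function given by the minimizer of the corresponding functional (1.1), with the interval lengths as weights. Comparison with the constant $o$ bounds $\mathrm{TV}(u^k)$. By Helly's theorem, a subsequence converges pointwise to a $K$-valued map $u$, and $\mathcal F_f(u)\le\liminf\mathcal F_{f_k}(u^k)$.

Let $v$ be a $K$-valued map of finite pointwise variation. Sampling $v$ at the midpoints of the intervals gives step functions which converge to $v$ almost everywhere and have no larger variation. We apply (i) to them, pass to the limit, and take the infimum over representatives of $v$. By Lemma 2.2, these representatives may be taken $K$-valued. We obtain

$$\mathcal F_f(v)\ge\mathcal F_f(u)+\eta\,d_2(u,v)^2. \tag{3.7}$$

Again by Lemma 2.2, every competitor can be replaced by a $K$-valued one without increasing $\mathcal F_f$, and every minimizer is $K$-valued almost everywhere. So $u_f=u$ is the unique minimizer.

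Finally, the mixed second derivatives of $d^2$ are bounded on $K\times K$, say by $C$. Thus
$$d(\tilde a,p)^2-d(a,p)^2+d(a,\tilde p)^2-d(\tilde a,\tilde p)^2\le C\,d(a,\tilde a)\,d(p,\tilde p)$$
for points of $K$. Adding (3.7) for $f$ and for $\tilde f$ gives
$$2\eta\,d_2(u_f,u_{\tilde f})^2\le C\,d_2(u_f,u_{\tilde f})\,d_2(f,\tilde f).$$
This proves the claim with $L=C/(2\eta)$. □

## 4. The Unit Sphere $S^2$

In this section $M=S^2$, and the radius of a cap may be any number in $(0,\pi/2)$.

**Definition 4.1** (Critical Radius). The *critical radius* $R_q^*$ is the supremum of all $R<\pi/2$ with the following property: for every $n$, every $\lambda>0$ and all data in $B(o,R)$, the functional $F$ with unit weights has exactly one global minimizer.

Theorem 3.8 gives $R_q^*\ge R_q$. To bound $R_q^*$ from above, we first construct a stationary point which is not a minimizer. We then show that its existence forces two global minimizers for some other data in the same cap.

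### 4.1. Unstable Stationary Points

Our signal follows a chord of the cap and makes many small turns at both ends of the chord.

**Lemma 4.2.** *Let $T=\tan R$, let $0<\theta_0<\theta_1<\pi/2$, and put $\rho(\theta)=2\arctan(T\cos\theta)$. Suppose that $b\in C^1[\theta_0,\theta_1]$ satisfies $b(\theta_1)=0$ and*

$$I(b):=\int_{\theta_0}^{\theta_1}\Big(b'^2\cot\rho+\frac{q-1}{\rho}\,b^2\Big)d\theta-T\sin\theta_0\;b(\theta_0)^2<0. \tag{4.1}$$

*Then for every $R'\in(R,\pi/2)$ there are $n$, $\lambda$ and $p,u\in B(o,R')^n$, with $u_i\neq p_i$ for all $i$, such that the functional $F$ with unit weights satisfies $F'(u;\cdot)\ge0$, while $u$ is not a local minimizer.*

*Proof.* *Step 1: the polygon.* At a point of the circle $\partial B(o,R)$, let $z(\theta)$ be the unit vector obtained by rotating the counterclockwise tangent through the angle $\theta$ towards the interior. For $0<\theta<\pi$, the spherical law of cosines shows that the chord in direction $z(\theta)$ has length $2\arctan(T\sin\theta)$. It arrives with direction $z(-\theta)$. In particular, for $|\theta|<\pi/2$, the chord in the direction of the left normal $z(\theta+\pi/2)$ has length $\rho(\theta)$.

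Take a partition $\theta_0=\vartheta_0<\dots<\vartheta_k=\theta_1$ with constant spacing $2\alpha$. Consider a geodesic polygon with edges numbered $-k,\dots,k$. Edge $0$ is a chord with initial direction $z(\theta_0)$. All other edges have a small length $\ell>0$, and the polygon turns right through the angle $2\alpha$ at each inner vertex.

As $\ell\to0$, the vertices tend to the endpoints of the chord. For $j\ge1$, the directions of edges $-j$ and $j$ tend to $z(\vartheta_j)$ and $z(-\vartheta_j)$, respectively.

*Step 2: the data.* For the moment let $\lambda=1$ and allow weights. At an inner vertex, write the edge directions as $z_\pm=\cos\alpha\,\tau\mp\sin\alpha\,e$, where $e$ is the left normal of $\tau$.

Suppose that the two adjacent edges have numbers of absolute value $j-1$ and $j$. We place the datum in direction $e$ at distance $\rho_j=\rho(\vartheta_j-\alpha)$, and choose its weight $m$ so that $mq\rho_j^{q-1}=2\sin\alpha$. At each of the two end vertices, we place the datum on the outward prolongation of the edge, at a small distance $\rho_0$, with $mq\rho_0^{q-1}=1$.

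The polygon is then a smooth critical point of $F$. For small $\ell$ and $\rho_0$, all vertices and all data lie in $B(o,R')$.

*Step 3: the second variation.* Put $b_j=b(\vartheta_j)$. Choose a variation $V$ whose left normal component at both ends of the edges $\pm j$ equals $b_j$. Since $b_k=0$, we may take $V=0$ at the end vertices. At an inner vertex as in Step 2, these conditions determine $V=X\tau+Ye$, with
$$|X|=\frac{|b_j-b_{j-1}|}{2\sin\alpha},\qquad Y=\frac{b_j+b_{j-1}}{2\cos\alpha}.$$
The data term at this vertex has second derivative
$$2\sin\alpha\Big(X^2\cot\rho_j+\frac{q-1}{\rho_j}Y^2\Big).$$
An edge of length $l$ with normal components $b_j$ at both ends contributes
$$\frac{2b_j^2(\cos l-1)}{\sin l}=-2b_j^2\tan\frac l2.$$
Dropping the nonpositive contributions of the short edges, we get
$$\tfrac12\operatorname{Hess}F(V,V)\le\sum_{j=1}^k\left(\frac{(b_j-b_{j-1})^2}{2\sin\alpha}\cot\rho_j+\frac{\sin\alpha\,(b_j+b_{j-1})^2}{2\cos^2\alpha}\,\frac{q-1}{\rho_j}\right)-T\sin\theta_0\,b_0^2.$$
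The right side tends to $I(b)<0$ as $k\to\infty$. We fix a large $k$, and then small $\ell$ and $\rho_0$.

*Step 4: unit weights.* We change the distances to the data slightly, adjusting the weights as in Step 2, so that all weights become rational. The second variation stays negative. Let $\lambda$ be a common denominator of the weights. Repeat the $i$th vertex and its datum $\lambda m_i$ times, and let $\tilde F$ be the resulting functional with unit weights and parameter $\lambda$.

By the triangle inequality, $\tilde F(v)$ is at least the average of $\lambda F$ over all signals obtained by selecting one entry of $v$ from each block of repetitions. Equality holds if $v$ is constant on the blocks. Hence the repeated polygon $u$ satisfies $\tilde F'(u;\cdot)\ge0$ and is not a local minimizer. □

### 4.2. The Critical Radius

The proof of the next lemma is modelled on the topological proofs that Chebyshev sets are suns; see [11].

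**Lemma 4.3.** *Let $D=B(o,R)$ and fix $n$. Suppose that $F$, with unit weights, has a unique global minimizer for all data in $D^n$ and all $\lambda>0$. Let $p,u\in D^n$ and $\lambda>0$ be such that $u_i\ne p_i$ for all $i$ and $F'(u;\cdot)\ge0$. Then $u$ is the global minimizer.*

*Proof.* For $t>0$ and $a\in D^n$, let $U_t(a)$ be the minimizer for the data $a$ and the parameter $\lambda t^{q-1}$. It lies in $D^n$ by Lemma 2.2. By uniqueness and compactness, it depends continuously on $(t,a)$. Write $[v,a]_s=\exp_v(s\exp_v^{-1}a)$. We claim that

$$v=U_t(a)\quad\Longrightarrow\quad v=U_{st}([v,a]_s)\qquad(0<s\le1). \tag{4.2}$$

Indeed, put $a^s=[v,a]_s$ and $\rho_i=d(v_i,a_i)$. For every $x\in S^2$ we have $d(x,a_i)\le d(x,a_i^s)+(1-s)\rho_i$. Convexity of the $q$th power then gives
$$d(x,a_i^s)^q-(s\rho_i)^q\ge s^{q-1}\big(d(x,a_i)^q-\rho_i^q\big).$$
Summing over $i$ and adding the total variation terms proves (4.2).

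Now put $p^t=[u,p]_t$ and
$$J=\{t\in(0,1]:U_t(p^t)=u\}.$$
This set is closed in $(0,1]$. We show that it is nonempty and open, so that $1\in J$.

Let $F_t$ be the functional with data $p^t$ and parameter $\lambda t^{q-1}$. Then $F_t'(u;\cdot)=t^{q-1}F'(u;\cdot)\ge0$. For small $t$, the functions $d(\cdot,p_i^t)^2$ are uniformly strongly convex in a fixed neighbourhood of $u_i$. We combine this with the tangent inequality for the convex function $y\mapsto y^{q/2}$ at $y=t^2d(u_i,p_i)^2>0$, and expand the total variation as in (2.5). This yields
$$F_t(\exp_uV)\ge F_t(u)+(C_1t^{q-2}-C_2t^{q-1})\|V\|^2$$
for $V$ in a fixed neighbourhood of $0$, with $C_1,C_2>0$ independent of $t$. Outside the corresponding neighbourhood of $u$, the functional $F_t$ is bounded away from zero, whereas $F_t(u)\to0$. Thus all small $t$ belong to $J$.

Let $t_0\in J$ and fix $0<t_1<t_0$. By (4.2), $t_1\in J$. Consider the continuous map
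$$\Psi(t,a)=\big(t,[U_t(a),a]_{t_1/t}\big)$$
of $(t_1,\infty)\times D^n$ into itself. It is injective: if $\Psi(t,a)=(t,\tilde a)$, then (4.2) shows that

$$U_t(a)=U_{t_1}(\tilde a)=:v,\qquad a=\exp_v\Big(\frac t{t_1}\exp_v^{-1}\tilde a\Big). \tag{4.3}$$

By invariance of domain, the image of $\Psi$ is open. It contains $(t_0,p^{t_1})$, and hence $(t,p^{t_1})$ for all $t\le1$ near $t_0$. By (4.3), the preimage of this point is $(t,p^t)$, and $U_t(p^t)=u$. So $J$ is open. □

**Theorem 4.4.** *For every $q\ge2$, the critical radius of $S^2$ satisfies (1.3). In particular,*
$$R_q^*=\frac\pi4\ \text{ if }q\ge1+\frac\pi2,\qquad R_q^*<\frac\pi4\ \text{ if }2\le q<1+\frac\pi2,$$
*and $44.64^\circ<R_2^*<44.91^\circ$.*

*Proof.* The first inequality in (1.3) follows from $\sqrt{1+2\delta}\ge1+\delta-\delta^2/2$. The second is Theorem 3.8. By Lemmas 4.2 and 4.3, we have $\tan R_q^*\le T$ whenever (4.1) can be satisfied.

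*The case $\delta=0$.* Let $T>1$, and choose $0<\theta_0<\theta_1$ with $T\cos\theta_1>1$. Then $\cot\rho$ is bounded above by a negative constant on $[\theta_0,\theta_1]$. The function $b(\theta)=\sin(N(\theta_1-\theta))$ therefore satisfies (4.1) for large $N$. Hence $R_q^*\le\pi/4$.

*The case $\delta>0$.* Put
$$\beta=\frac{\delta^2}{20},\qquad T^2=1-\beta,\qquad s=\sin\theta_0=\sqrt{\delta/8}.$$
Take $b(\theta)=\cot^2\theta-\cot^2\theta_1$, and let $I$ be the limit of $I(b)$ as $\theta_1\uparrow\pi/2$. It suffices to show that $I<0$.

We have $\kappa=2(q-1)/\pi$, and $\arctan\xi\ge\pi\xi/4$ on $[0,1]$. Thus
$$\cot\rho=\frac{\beta+T^2\sin^2\theta}{2T\cos\theta},\qquad\frac{q-1}{\rho}\le\frac{\kappa}{T\cos\theta}.$$
The substitution $\sigma=\sin\theta$ gives
$$TI\le\int_s^1\left(\frac{2\beta}{\sigma^6}+\frac{2T^2+\kappa(1-\sigma^2)}{\sigma^4}\right)d\sigma-\frac{T^2(1-s^2)^2}{s^3}.$$
Evaluating the integral, we obtain
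$$\begin{aligned}
s^3TI&\le-\frac\delta3+(1+\delta)s^2-\frac23\delta s^3-s^4+\beta\Big(\frac2{5s^2}+\frac13-2s^2+\frac4{15}s^3+s^4\Big)\\
&\le-\frac\delta3+(1+\delta)s^2-s^4+\beta\Big(\frac2{5s^2}+\frac13\Big)\\
&=\delta\Big(-\frac{29}{600}+\frac{121}{960}\,\delta\Big).
\end{aligned}$$
This is negative, because $\delta\le1-2/\pi<3/8$. So (1.3) holds.

For $q=2$, the inner bounds in (1.3) give $0.9753<\tan^2R_2^*<0.9934$, which implies the stated angles. □

**Remark 4.5.** The proof of Theorem 3.8 uses that at most two edges leave a plateau, and the theorem fails for general graphs. Take a hexagon with one pendant vertex attached to each corner. Sum the total variation over its twelve edges, and let $q=2$ and $\lambda=1$.

Let $\xi_1,\dots,\xi_6\in T_oS^2$ be equally spaced unit vectors, and let $r>0$ be small. Give the corners the datum $o$ with weight $m$. Give the pendant vertices the data $\exp_o(3r\xi_j)$ with weight $1/(2r)$. Place the corners at $\exp_o(s\xi_j)$ and the pendant vertices at $\exp_o(2r\xi_j)$. Up to a constant, the functional equals $6(ms^2+l(s)-s)$, where
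$$l(s)=2\arcsin\big(\tfrac12\sin s\big)=s-\tfrac18s^3+O(s^5).$$

Choose $m>0$ with $2mr=1-l'(r)$. By symmetry, the configuration with $s=r$ is stationary. However,
$$2m+l''(r)=-\tfrac38r+O(r^3)<0.$$
So on this graph there are stationary points which are not local minimizers, with all values and data in an arbitrarily small cap.
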